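# A Direct Proof of the Rigidity of Abnormal Extrema in Non-linear Programming with Mixed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Sarychev and Tchemisova on twice differentiable problems with finitely many equality and inequality constraints. Suppose that an admissible point satisfies the Fritz John conditions with strict complementarity, and that the Hessian of the Lagrange function is positive definite on the common kernel of the differentials of the active constraints. The theorem says that this point is a strict local minimizer, and that it is isolated in the admissible set if the multiplier of the objective is zero. We add linear forms to the multipliers, found by grouping the monomials of one quadratic form. Both conclusions then follow from a single inequality, without sequences, compactness or penalty parameters.

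**Key words:** nonlinear programming, second-order sufficient conditions, abnormal extremum, rigidity, variable multipliers

## 1 Introduction

An extremal of a constrained problem is called abnormal when the Lagrange multiplier of the objective function is zero. The optimality conditions then involve the constraints alone, so a sufficient condition must work for every objective at once. It does so by forcing the point to be *rigid*, that is, isolated in the admissible set.

Agrachev and Sarychev [1] studied this phenomenon for equality constraints. Sarychev and Tchemisova [11] treated mixed constraints under strict complementarity (Theorem 1 below). They quote the normal case from the literature. In the abnormal case they split the space into three subspaces, estimate the Lagrange function and the two groups of constraints separately, and compare the estimates in three regions. Isolatedness under abnormal second-order conditions is also noted in [2, Section 2]. Its counterpart for frameworks is the theorem of Connelly and Whiteley [3] that prestress stability implies rigidity.

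Two classical methods give much shorter proofs than that of [11].

- The shortest known to us is the argument by contradiction of McCormick [8], found in textbooks such as [10, Theorem 12.6]. One takes a sequence of competing admissible points and extracts a limiting direction by compactness. First-order expansions of the objective and of each constraint give sign conditions on this direction. The multiplier rule then turns these into equalities, and a second-order expansion along the sequence gives the contradiction.
- The augmented Lagrangian method (see Hestenes [6]) adds a large multiple of the squared constraints. It needs Finsler's lemma [4] to supply the penalty parameter, and that lemma in turn needs a compactness argument or an estimate of cross terms.

The proof in this note does without the sequence, the limiting direction and its sign analysis, and it has no parameter to choose. Its idea is that the part of the Hessian not controlled by the hypothesis is a combination of the linearized constraints, with linear coefficients. We move these coefficients into the multipliers. Since they vanish at the extremal point, positive multipliers stay positive nearby. The only tools are the completion of a basis and Taylor's formula, and the normal and abnormal cases are proved together.

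The ingredients have precedents. Lemma 1 is a semidefinite version of the known matrix-multiplier form of Finsler's lemma, stated for example in [7, Section II]. In this form the lemma can be proved by inspection. Multipliers that depend on the point appear in Fletcher's exact penalty functions [5]. They also appear in the positivity certificates of polynomial optimization: see Nie [9], who builds on work of Marshall and, assuming independent gradients, uses the active constraints as coordinates. Our contribution is to combine these ideas into the proof below, which needs no constraint qualification.

## 2 Second-Order Sufficient Conditions for the Problem with Mixed Constraints

We study the problem

$$f(x)\to\min,\qquad h_i(x)=0\quad (i=1,\dots,s),\qquad g_j(x)\le 0\quad (j=1,\dots,t), \tag{1}$$

in $\mathbb R^n$ with the Euclidean norm. Let $S$ be its admissible set. For $\hat x\in S$, let $J=\{j: g_j(\hat x)=0\}$ index the active inequalities. Given multipliers $(\hat\lambda_0,\hat\lambda,\hat\mu)$, put

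$$\mathcal L(x)=\hat\lambda_0 f(x)+\sum_{i=1}^s\hat\lambda_i h_i(x)+\sum_{j=1}^t\hat\mu_j g_j(x).$$

**Theorem 1 (Sarychev and Tchemisova [11]).** *Let $f,h_i,g_j$ be twice differentiable, and let $(\hat\lambda_0,\hat\lambda,\hat\mu)\ne0$ with $\hat\lambda_0\ge0$. Assume that:*

*i) $\hat x\in S$;*

*ii) $\mathcal L'(\hat x)=0$, with $\hat\mu_j>0$ for $j\in J$ and $\hat\mu_j=0$ for $j\notin J$;*

*iii) for some $\alpha>0$, the inequality $\mathcal L''(\hat x)(\xi,\xi)\ge2\alpha\|\xi\|^2$ holds on the subspace*

$$M=\{\xi:\ h_i'(\hat x)\xi=0\ \ (i=1,\dots,s),\quad g_j'(\hat x)\xi=0\ \ (j\in J)\}.$$

*Then $\hat x$ is a strict local minimizer of (1). If $\hat\lambda_0=0$, then $\hat x$ is an isolated point of $S$.*

We use one fact of linear algebra.

**Lemma 1.** *Let $a_1,\dots,a_m$ be linear forms on $\mathbb R^n$, and let $q$ be a quadratic form that is nonnegative on their common kernel. Then $q\ge\sum_k\ell_k a_k$ on all of $\mathbb R^n$ for some linear forms $\ell_1,\dots,\ell_m$.*

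**Proof of Lemma 1.** Choose linear coordinates $z_1,\dots,z_n$ such that $z_1,\dots,z_r$ form a maximal independent subfamily of the $a_k$. The monomials of $q$ that contain one of $z_1,\dots,z_r$ add up to an expression $\sum_k\ell_ka_k$. The other monomials add up to $q(0,\dots,0,z_{r+1},\dots,z_n)$, which is nonnegative because every $a_k$ vanishes at that point. □

**Proof of Theorem 1.** We may take $\hat x=0$ and $f(0)=0$. Denote the equality constraints and the active inequality constraints by $c_1,\dots,c_m$, and their multipliers by $y_1,\dots,y_m$. Then $c_k(0)=0$ and $\mathcal L=\hat\lambda_0f+\sum_k y_kc_k$.

By iii), the form $q(x)=\frac12\mathcal L''(0)(x,x)-\alpha\|x\|^2$ is nonnegative on the common kernel $M$ of the forms $a_k=c_k'(0)$. Take $\ell_k$ from Lemma 1. Taylor's formula gives

$$\mathcal L(x)=\alpha\|x\|^2+q(x)+o(\|x\|^2),\qquad \ell_k(x)c_k(x)=\ell_k(x)a_k(x)+o(\|x\|^2).$$

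Subtracting and using $q\ge\sum_k\ell_ka_k$, we get

$$\hat\lambda_0f(x)+\sum_{k=1}^m\bigl(y_k-\ell_k(x)\bigr)c_k(x)\ \ge\ \alpha\|x\|^2+o(\|x\|^2). \tag{2}$$

For $x\in S$ near $0$, no term of the sum is positive: an equality constraint has $c_k(x)=0$, and an inequality constraint has $c_k(x)\le0$ and $y_k-\ell_k(x)>0$. Hence $\hat\lambda_0f(x)>0$ for every $x\in S\setminus\{0\}$ near $0$.

If $\hat\lambda_0>0$, this says that $0$ is a strict local minimizer. If $\hat\lambda_0=0$, it says that there is no such $x$, so $0$ is isolated in $S$ and is a strict local minimizer as well. □

The proof in [11] also bounds the violation of the constraints from below near an abnormal point (inequality (9) there). Since (2) holds at non-admissible points too, it yields this bound, with an explicit constant. Put

$$v(x)=\max\{0,\ |h_1(x)|,\dots,|h_s(x)|,\ g_1(x),\dots,g_t(x)\},\qquad N=\sum_i|\hat\lambda_i|+\sum_j\hat\mu_j .$$

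**Corollary 1.** *Under the assumptions of Theorem 1, let $\hat\lambda_0=0$, so that $N>0$. For each $\sigma<\alpha/N$ there is a neighborhood of $\hat x$ in which $v(x)\ge\sigma\|x-\hat x\|^2$.*

**Proof of Corollary 1.** Keep the notation of the preceding proof. Near $0$, the $k$-th term of the sum in (2) is at most $|y_k-\ell_k(x)|\,v(x)$. Therefore $(N+o(1))\,v(x)\ge(\alpha+o(1))\|x\|^2$. □

The threshold $\alpha/N$ cannot be raised in general: the single constraint $x^2=0$ on $\mathbb R$, with multiplier $1$, has $\alpha=N=1$ and $v(x)=x^2$.

**Example.** In $\mathbb R^2$ take $g_1=x_2$ and $g_2=x_1^2+4x_1x_2-x_2$, with $\hat x=0$, $\hat\lambda_0=0$ and $\hat\mu=(1,1)$. The function $\mathcal L=x_1^2+4x_1x_2$ changes sign in every neighborhood of the origin, but iii) holds on $M=\{x_2=0\}$ with $\alpha=1$. Here $q=(4x_1-x_2)x_2$, and (2) becomes the identity

$$(1-4x_1+x_2)\,g_1+g_2=x_1^2+x_2^2 .$$

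So the origin is the only admissible point in the half-plane $4x_1-x_2\le1$.

**Remark.** The proof uses strict complementarity, as assumed in [11], to keep $y_k-\ell_k(x)$ positive. The argument by contradiction also covers more general conditions in which $M$ is replaced by a critical cone and strict complementarity is dropped. We make no claim to simplify those.
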